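# Limits of Error Correction by Subsampled Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Laxman, Mittal and Venkatesan proposed removing all adversarial label errors from large-margin data by a majority vote of SVMs trained on log-size subsamples. We determine how small the subsamples can be when the base learner is arbitrary and the corrupted data determines the clean labels. For $\ell$ points with margin $\gamma$, the optimal size is $2^{\Theta(1/\gamma^2)}\log\ell$ until it saturates at $\sqrt\ell$, up to factors polynomial in $(\log\ell)/\gamma$. In particular, there is data that an SVM learns from $O(\log\ell)$ clean points, but whose correction needs subsamples of size $\tilde\Omega(\sqrt\ell)$ with unlimited voters, and $\tilde\Omega(\ell)$ with polynomially many. We obtain the whole trade-off between these extremes. We also show that shared randomness brings the size down to $O(\gamma^{-2}\log^2\ell)$.

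## 1 Introduction

Correcting every label of a data set is a stronger demand than learning from it. A majority vote restores a label only if the voters lean the right way at that particular point, however accurate they are on average.

Laxman, Mittal and Venkatesan (2013) posed this error-correction problem for data that is *$r$-regular*, meaning that an SVM trained on $r$ random clean points has small error. Their algorithm, SubSVMs, takes a majority over $J$ SVMs trained on class-balanced subsamples of size $s$. They recommend $s=\log\ell$ or $\log^2\ell$, and they claim perfect recovery under a bound on the number of errors. As Section 2 explains, such a claim needs a uniqueness hypothesis. We grant that hypothesis, allow any base learner and any number of voters, and ask for the least subsample size $s^*(\ell,\gamma)$ that gives perfect recovery.

For $\ell^{-1/10}\le\gamma\le1/50$, Theorems 6, 8 and 9 give

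$$
c\min\Big\{2^{c/\gamma^2}\ln\ell,\ \sqrt{\frac{\gamma\ell}{\ln\ell}}\Big\}\ \le\ s^*(\ell,\gamma)\ \le\ C\min\Big\{2^{C/\gamma^2}\ln\ell,\ \frac{\sqrt\ell\,\ln\ell}{\gamma^2}\Big\}. \tag{1}
$$

So at a fixed margin, logarithmic size is both necessary and sufficient. The constant in front of the logarithm is exponential in $\gamma^{-2}$, although $O(\gamma^{-2})$ points suffice for learning.

Now let $\gamma^{-2}$ be a large multiple of $\log\ell$, so that the data is $O(\log\ell)$-regular. Up to polylogarithmic factors, perfect recovery is then possible exactly when

$$s\gtrsim\sqrt\ell\qquad\text{and}\qquad s\log J\gtrsim\ell$$

(Theorems 6, 7 and 9). These barriers come from the independence of the voters. If the voters share random tags on the points, size $O(\gamma^{-2}\log^2\ell)$ suffices (Theorem 10).

**Related Work:** Bagging is an optimal realizable PAC learner (Larsen, 2022) and gives robustness to test-time perturbations (Montasser, 2026). Larsen, Pabbaraju and Shetty (2026) prove lower bounds for majority votes of empirical risk minimizers under monotone corruptions. These results concern average error. Blum et al. (2025) study short certificates for individual predictions from corrupted data. Karnin et al. (2011) find large-margin splits of unlabeled data in time $\ell^{O(1/\gamma^2)}$, and they prove hardness by encoding clauses as points. We know of no earlier determination of the subsample size needed to correct all errors in uniquely decodable data.

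Our lower bounds treat a vote as a sign-representing polynomial (Minsky and Papert, 1969; Aspnes et al., 1994). The closest technical result is the $\tilde\Omega(\sqrt n)$ threshold degree of surjectivity (Bun and Thaler, 2021; Sherstov and Wu, 2019), and our square root has the same origin. Unique decodability forces a promise problem in which exactly one value is missing, and the factor $\ln\ell$ in (1) needs a further construction. We therefore give a direct proof. It uses the repeated-growth idea of Beigel (1994) and interpolation at squares, as in Špalek (2008). Ideas borrowed for the upper bounds are credited where they appear.

## 2 Perfect error correction problem

The points $x_1,\dots,x_\ell$ lie in the unit ball of a Euclidean space of any dimension, and they may repeat. A labeling $y\in\{-1,+1\}^\ell$ has *margin $\gamma$* if some $w$ with $\|w\|\le1/\gamma$ satisfies $y_i\langle w,x_i\rangle\ge1$ for all $i$. On such data, the hard-margin SVM trained on $r$ random points has error $O(\gamma^{-2}/r)$ at any fixed confidence (Hanneke and Kontorovich, 2021). The data is therefore $O(\gamma^{-2})$-regular.

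The decoder receives $\widehat{\mathbf D}=\{(x_i,\hat y_i)\}$. Margin and regularity alone do not determine $y$. Place $\ell-1$ points at $\pm e_1$, labeled by their sign, and one point at $e_2$. Either label for $e_2$ gives margin $1/\sqrt2$, so even one error cannot be corrected. (The argument of Laxman et al. bounds a voter's error averaged over the points, whereas its last step needs a bound at each point.) We therefore require uniqueness, with some slack.

Fix $\nu,\varepsilon>0$ with $\nu+\varepsilon<1/2$, where $\nu$ is the permitted fraction of errors. Throughout, $c$, $C$ and implied constants depend only on $\nu$ and $\varepsilon$, and $\ell$ is sufficiently large in terms of them.

**Definition 1 (Correctable Data)** *$\widehat{\mathbf D}$ is $\gamma$-correctable if some labeling $y$ with margin $\gamma$ differs from $\hat y$ in at most $\nu\ell$ places, and every other labeling with margin $\gamma/3$ differs from $\hat y$ in at least $(\nu+\varepsilon)\ell$ places.*

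The slack shrinks the class of inputs, so it only strengthens our lower bounds.

**Definition 2 (Voting Scheme)** *A voter of size $s$ chooses a sequence of $s$ classes by a random rule that depends on the data only through the class sizes of $\widehat{\mathbf D}$. For each entry it independently draws a uniform point of that class. Given a query $(x_i,\hat y_i)$, it outputs a vote in $\{-1,+1\}$, which is an arbitrary randomized function of the query and the labeled subsample. The scheme outputs the majority of $J$ independent copies of the voter, with ties broken by a fair coin.*

The scheme may depend on $\ell,\gamma,\nu,\varepsilon$. The definition includes SubSVMs with any kernel, loss and sampling bias.

Let $F_i$ be the expected vote at the $i$th point. The scheme *corrects* $\widehat{\mathbf D}$ if $y_iF_i>0$ for all $i$. In that case it recovers $y$ with probability tending to one as $J\to\infty$. Otherwise, for every $J$, some label is wrong with probability at least $1/2$. We write $s^*(\ell,\gamma)$ for the least size of a scheme that corrects all $\gamma$-correctable data sets of $\ell$ points.

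We will need the following form of the perceptron bound (Novikoff, 1962).

**Lemma 3 (Sparse Separators)** *Let $\tau=\lceil3/\gamma^2\rceil$. If $y$ has margin $\gamma$, then some $v=\sum_{t=1}^\tau\sigma_tx_{i_t}$ with $\sigma_t\in\{-1,0,1\}$ satisfies $\|v\|\le3/\gamma$ and $y_i\langle v,x_i\rangle\ge1$ for all $i$. Hence at most $(3\ell)^\tau$ labelings have margin $\gamma$.*

To see this, start from $v=0$ and add $y_ix_i$ whenever $y_i\langle v,x_i\rangle<1$. After $t$ updates, $\|v\|^2\le3t$ and $t\le\langle v,w\rangle\le\|v\|/\gamma$. Thus $t\le3/\gamma^2$ and $\|v\|\le3/\gamma$.

## 3 The hard data sets

We build data that admits exponentially many competing separators, one for each leaf of a binary tree. All but one are ruled out by points lying in their margins. To label one special point, the voters must locate the leaf for which such points are absent.

Let $\gamma\le1/50$, and put

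$$\alpha=\min\{\nu,\tfrac12-\nu-\varepsilon\},\qquad L=\lceil3/\gamma\rceil,\qquad H=\lfloor\ell/2\rfloor,\qquad N_0=2^{\lfloor1/(300\gamma^2)\rfloor}.$$

The construction has positive integer parameters $M$, $K$ and $N=2^k\ge2$, subject to

$$N\le N_0\qquad\text{and}\qquad L(4MN+K)\le\alpha\ell/2. \tag{2}$$

Take $M$ complete binary trees with $N$ leaves each, and call the children of a node $v$ by the names $v0$ and $v1$. Take orthonormal vectors $e_v$, one for each node, together with four more, $a_0,a_1,a_0',a_1'$. We describe each point by a vector $z$ in their span. The actual data point is $(z,1)/3$.

A *tie* between two vectors consists of $L$ equally spaced points on the segment joining them, including both ends. The spacing is too fine for a large-margin separator to cross a tie.

A *configuration* $(n,h)$ gives an integer $n_v\ge0$ to each leaf and an integer $h_i\ge0$ to each tree, with $\sum_ih_i=H$. Its data set contains the following ties.

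- **(T1)** For every internal node $v$, a tie between $e_v$ and $(e_{v0}+e_{v1})/2$.
- **(T2)** For every root $v$ and $j\in\{0,1\}$, a tie between $2e_{vj}-a_j$ and $0$.
- **(T3)** Ties between $a_0$ and $a_0'$, between $a_1$ and $a_1'$, and between $(a_0'+a_1')/2$ and $0$.
- **(T4)** For every leaf $v$, $n_v$ copies of the tie between $e_v$ and $0$.

All tie points have observed label $-1$. We add $h_i$ copies of the root vector of tree $i$, with observed label $+1$. Copies of $0$ with observed label $-1$ fill the data set to $\ell$ points.

The *excess* of a configuration is $\sum_v\max\{n_v-1,0\}$. We say that $h$ *points at* tree $i$ if $H-h_i\le\alpha\ell/2$. A configuration is *valid* if its excess is at most $K$, exactly one leaf has $n_v=0$, and $h$ points at the tree containing that leaf. Its *side* $b\in\{0,1\}$ records which child of the root the leaf lies under.

A valid configuration has at most $M(N-1)+2M+3+MN+K\le4MN+K$ ties. By (2), they contain at most $\alpha\ell/2$ points.

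**Lemma 4 (Validity implies Correctability)** *Under (2), the data set of a valid configuration with side $b$ is $\gamma$-correctable, and the clean label of $a_0$ is $(-1)^b$.*

The ties (T4) force every leaf but one to be negative. The ties (T1) then force a positive path from the heavy root to the remaining leaf, and (T2) and (T3) copy the first turn of this path to $a_0$. Appendix A gives the proof.

### 3.1 Subsample size analysis

Fix a scheme of size $s$, and let $F(n,h)$ be its expected vote on the query $a_0$, whose observed label is always $-1$. The class sizes are always $H$ and $\ell-H$. Within each class, the multiplicity of each location is an affine function of $(n,h)$. Summing over all possible subsamples shows that $F$ is a polynomial of total degree at most $s$. If the scheme corrects all $\gamma$-correctable data, Lemma 4 gives

$$(-1)^bF(n,h)>0\quad\text{for every valid configuration with side } b. \tag{3}$$

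**Lemma 5 (Growth)** *Let $F$ be a polynomial satisfying (3), of degree at most $d$ in $n$, where $d\ge1$. If $M>1$, let it have degree at most $s$ in $h$, where $1\le s\le\alpha\ell/2$. Let $B\ge11$ be an integer, and put*

$$\Lambda=d\ln(2\ell)+2(M-1)\,s\ln(4e/\alpha).$$

*If $3Bd\Lambda\le K\le\ell/2$, then $(MN/2-d)\ln(B/4)\le\Lambda$.*

The idea is that emptying a suitable leaf reverses the sign of $F$, so adding ties at that leaf must make $|F|$ much larger. Repeating this at many leaves produces more growth than a low-degree polynomial allows. Appendix B gives the proof. We apply the lemma in two ways.

*One tree.* For a degree bound $d$, choose

$$M=1,\quad B=11,\quad \Lambda=d\ln(2\ell),\quad K=\lceil33d\Lambda\rceil,\quad N=\text{the least power of two above }4\Lambda. \tag{4}$$

Then $(N/2-d)\ln(B/4)>\Lambda$. So if (2) holds, no polynomial of degree at most $d$ satisfies (3). With $d=s$, one of the conditions in (2) must therefore fail. Since $N\le8\Lambda$ and $L\le4/\gamma$, this gives

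$$s\ge c\min\Big\{\frac{N_0}{\ln\ell},\ \sqrt{\frac{\gamma\ell}{\ln\ell}}\Big\}. \tag{5}$$

*Many trees.* Let $\gamma\ge\ell^{-1/10}$ and $N_0\le\ell^{1/5}$. We claim that $s\ge cN_0\ln\ell$. This is immediate if $s>\ell^{1/4}$. Otherwise choose

$$d=s,\quad N=N_0,\quad M=\lceil\ln\ell\rceil,\quad B=\lceil\ell^{1/4}\rceil,\quad K=\lceil3Bs\Lambda\rceil.$$

Here $\Lambda=O(s\ln\ell)$, so $L(4MN+K)=O(\ell^{0.85}\ln\ell)$ and (2) holds. Since $\ln(B/4)\ge(\ln\ell)/5$, Lemma 5 gives $MN_0/2-s=O(s)$, which proves the claim.

If instead $N_0>\ell^{1/5}$, then $N_0/\ln\ell\ge\sqrt{N_0}\,\ln\ell$ and we use (5). Finally, $\sqrt{N_0}\ge2^{1/(700\gamma^2)}$ for $\gamma\le1/50$. We have proved our main lower bound.

**Theorem 6 (Subsample Size)** *For $\ell^{-1/10}\le\gamma\le1/50$,*

$$s^*(\ell,\gamma)\ge c\min\Big\{2^{1/(700\gamma^2)}\ln\ell,\ \sqrt{\gamma\ell/\ln\ell}\Big\}.$$

The one-tree data sets contain only $(k+1)L=O(\gamma^{-1}\ln\ell)$ wrong labels (see Appendix A). For polylogarithmic $1/\gamma$, the square-root barrier thus needs only polylogarithmically many errors.

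### 3.2 Importance of the number of voters

Let $600\log_2\ell\le\gamma^{-2}\le\ell^{1/5}$, so that $N_0\ge\ell$. Suppose that $J$ voters recover each individual label of every $\gamma$-correctable data set with probability at least $2/3$. Then $y_iF_i>0$, so (5) gives $s\ge c\sqrt{\gamma\ell/\ln\ell}$. Moreover, each vote is within total variation distance $y_iF_i/2$ of a fair coin. Hence $2/3\le1/2+Jy_iF_i/2$, that is,

$$y_iF_i\ge\frac1{3J}. \tag{6}$$

Use the parameters (4) with $d=\lceil\log_2(4J)\rceil$. If (2) fails, then its second condition fails, because $N_0\ge\ell$. In that case $d\ge c\sqrt{\gamma\ell/\ln\ell}$, and so $sd\ge c\gamma\ell/\ln\ell$.

Suppose then that (2) holds. Reserve $R=L(N+K)$ positions of the negative class for the ties (T4), padding them with copies of $0$. The other positions do not depend on $n$. Let $\tilde F$ be the expectation of the vote at $a_0$ times the indicator that at most $d$ draws fall in reserved positions. Then $\tilde F$ is a polynomial of degree at most $d$ in $n$.

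Given the class sequence, the draws are independent, and each falls in a reserved position with probability at most $2R/\ell$. Therefore

$$|F-\tilde F|\le\binom sd\Big(\frac{2R}\ell\Big)^d\le\Big(\frac{2esR}{d\ell}\Big)^d.$$

If $s\le d\ell/(4eR)$, this is at most $2^{-d}\le1/(4J)$. By (6), $\tilde F$ then satisfies (3), which is impossible under (4). So $s>d\ell/(4eR)$. Since $R=O(d^2\gamma^{-1}\ln\ell)$, we again get $sd\ge c\gamma\ell/\ln\ell$.

**Theorem 7 (Size versus Voters)** *Let $600\log_2\ell\le\gamma^{-2}\le\ell^{1/5}$. If $J$ voters of size $s$ recover each label of every $\gamma$-correctable data set with probability at least $2/3$, then*

$$s\,\ln(4J)\ge c\,\gamma\ell/\ln\ell.$$

For example, take $\gamma^{-2}=600\log_2\ell$ and $J=\ell^{O(1)}$. The data is $O(\log\ell)$-regular, yet each voter needs $\Omega(\ell/\log^{5/2}\ell)$ points.

## 4 The matching algorithms

All schemes in this section sample uniformly from $\widehat{\mathbf D}$. A voter *abstains* by tossing a fair coin.

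### 4.1 Logarithmic subsamples

Our first voter abstains unless its subsample certifies the answer. We make false certificates rarer than true ones, as in the proof that MA is contained in PP (Vereshchagin, 1992).

The voter draws a sample $U$ of $u$ points and a sample $S$ of $m$ points. For the query $x_i$, let $\mathcal W(U,S)$ be the set of all $w$ such that:

- $\|w\|\le1/\gamma$;
- $|\langle w,x\rangle|\ge1$ for all $x\in U\cup S\cup\{x_i\}$;
- the sign of $\langle w,\cdot\rangle$ disagrees with $\hat y$ on at most $(\nu+\varepsilon/3)m$ draws of $S$.

If this set is nonempty and all its members give $x_i$ the same sign, the voter outputs that sign. Otherwise it abstains.

Call $S$ *typical* if $y$ disagrees with $\hat y$ on at most $(\nu+\varepsilon/3)m$ of its draws, while every other labeling with margin $\gamma/3$ does so on at least $(\nu+2\varepsilon/3)m$. By Lemma 3 and Hoeffding's inequality, $S$ is atypical with probability

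$$\kappa\le(3\ell)^{\lceil27/\gamma^2\rceil}e^{-2\varepsilon^2m/9}.$$

Fix a typical $S$. The true separator lies in $\mathcal W(U,S)$ for every $U$, so the voter either abstains or outputs $y_i$. We construct a set $U_0$ of at most $2^{C/\gamma^2}$ data points that prevents abstention.

Let $\mathcal W^-$ consist of the members of $\mathcal W(\emptyset,S)$ that give $x_i$ the wrong sign. Write $\|w\|_S^2=m^{-1}\sum_{x\in S}\langle w,x\rangle^2=\|\Sigma^{1/2}w\|^2$, where $\operatorname{tr}\Sigma\le1$. Sudakov's inequality (Vershynin, 2018, Section 7.4) states that a set $A$ can be covered by $\exp(O(\omega^2/r^2))$ balls of radius $r$, where $\omega=\mathbb E\sup_{a\in A}\langle g,a\rangle$ for a standard Gaussian $g$. The image of $\{\|w\|\le1/\gamma\}$ under $\Sigma^{1/2}$ has $\omega\le1/\gamma$. So $\mathcal W^-$ splits into $\exp(O(\gamma^{-2}))$ pieces of $\|\cdot\|_S$-diameter at most $\sqrt\varepsilon/2$.

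For each piece we run a branching version of the coreset argument of Har-Peled, Roth and Zimak (2007). We grow a binary tree of subsets, with the piece at the root and empty sets at the leaves.

At a nonempty set $A$, let $v$ be the point of least norm in its closed convex hull. Then $\|v\|\le1/\gamma$ and $y_i\langle v,x_i\rangle\le-1$. Also $\|v-w\|_S^2\le\varepsilon/4$ for any $w\in A$, so $v$ and $w$ differ in sign on at most $\varepsilon m/4$ draws of $S$. Thus $v$ disagrees with $\hat y$ on fewer than $(\nu+2\varepsilon/3)m$ draws. As $S$ is typical, $3v$ cannot define a labeling with margin $\gamma/3$. Hence some data point $x_j$ has $|\langle v,x_j\rangle|<1/3$. Add it to $U_0$, and give $A$ the children

$$\{w\in A:\langle w,x_j\rangle\ge1\}\qquad\text{and}\qquad\{w\in A:\langle w,x_j\rangle\le-1\}.$$

The least-norm point $v'$ for a nonempty child lies in the closed convex hull of $A$ and satisfies $\|v'-v\|\ge2/3$. Consequently $\|v'\|^2\ge\|v\|^2+\|v'-v\|^2\ge\|v\|^2+4/9$. Nonempty sets therefore occur only at depth at most $9/(4\gamma^2)$, which gives $|U_0|\le2^{C/\gamma^2}$. A vector of $\mathcal W^-$ with $|\langle w,x\rangle|\ge1$ throughout $U_0$ would descend its tree forever, so there is no such vector.

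Take $u=\lceil2^{C/\gamma^2}\rceil$. Then $U\supseteq U_0$ with probability at least $\ell^{-u}$, and so $y_iF_i\ge(1-\kappa)\ell^{-u}-\kappa$. This is positive for a suitable $m=O(u\ln\ell)$.

**Theorem 8 (Logarithmic Size)** *For $0<\gamma\le1$, we have $s^*(\ell,\gamma)\le2^{C/\gamma^2}\ln\ell$.*

### 4.2 Square-root subsamples

Our second voter guesses a separator and tests whether its margin is empty. With $\tau$ as in Lemma 3, put

$$m=\big\lceil\varepsilon^{-1}\ln\big(4(3\ell)^\tau\big)\big\rceil,\qquad\delta=2^{-m}(3\ell)^{-\tau}/4.$$

Both $m$ and $\ln(1/\delta)$ are $O(\gamma^{-2}\ln\ell)$. An *emptiness test* for a set $V$ of indices uses fresh draws to produce a number $Z$ with $|Z|\le W$. It must satisfy $\mathbb EZ=1$ if $V$ is empty, and $|\mathbb EZ|\le\delta$ otherwise.

> **Algorithm 1** [CandidateVote] One voter, queried at $x_i$
>
> 1. Draw $\tau$ points and $\tau$ uniform coefficients from $\{-1,0,1\}$. Let $v$ be the resulting linear combination. Abstain if $\|v\|>3/\gamma$.
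> 2. Draw $m$ points. Abstain if any of them has $\hat y_j\langle v,x_j\rangle\le0$.
> 3. Run an emptiness test for $V(v)=\{j:|\langle v,x_j\rangle|<1\}$.
> 4. Output a random sign with mean $\operatorname{sign}(\langle v,x_i\rangle)\,Z/W$.

Let $a(v)$ be the fraction of points with $\hat y_j\langle v,x_j\rangle>0$. Summing over the choices that pass Step 1 gives

$$W(3\ell)^\tau\,y_iF_i=\sum_v y_i\operatorname{sign}(\langle v,x_i\rangle)\,a(v)^m\,\mathbb E[Z\mid v].$$

There are three kinds of term.

- If $V(v)$ is empty and $v$ induces $y$, the term is at least $(1-\nu)^m$. Lemma 3 supplies such a term.
- If $V(v)$ is empty and $v$ induces another labeling, that labeling has margin $\gamma/3$. The term has absolute value at most $(1-\nu-\varepsilon)^m\le e^{-\varepsilon m}(1-\nu)^m$.
- If $V(v)$ is nonempty, the term has absolute value at most $\delta$.

Each term of the last two kinds has absolute value at most $(1-\nu)^m(3\ell)^{-\tau}/4$. The sum is therefore at least $\frac34(1-\nu)^m$, and so $y_iF_i\ge\delta/W$. By Hoeffding's inequality,

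$$J=\lceil4(W/\delta)^2\ln\ell\rceil \tag{7}$$

voters recover all labels with probability at least $1-1/\ell$.

It remains to supply a test. We use Chebyshev polynomials $T_d$, as Klivans and Servedio (2004) do for DNF formulas. Let $2\le q\le\sqrt\ell$, put $d=\lceil q\ln(2/\delta)\rceil$, and define

$$P(n)=\frac{T_d\big((q^2+1-2n)/(q^2-1)\big)}{T_d\big((q^2+1)/(q^2-1)\big)}=\prod_{j=1}^d\Big(1-\frac n{r_j}\Big),\qquad r_j\in[1,q^2].$$

The denominator is at least $\frac12\big(\frac{q+1}{q-1}\big)^d\ge1/\delta$. Hence $|P|\le\delta$ on $[1,q^2]$, and the product form gives $|P|\le\ell^d$ on $[0,\ell]$.

Put $t=\lceil(\ell/q^2)\ln(\ell^d/\delta)\rceil$. Let $\xi_1,\dots,\xi_{d+t}$ indicate whether $d+t$ fresh draws lie in $V$, and set

$$Z=\prod_{j=1}^d\Big(1-\frac{\ell\xi_j}{r_j}\Big)\prod_{j=d+1}^{d+t}(1-\xi_j),\qquad W=\ell^d.$$

With $n=|V|$, we have $\mathbb EZ=P(n)(1-n/\ell)^t$. This equals $1$ at $n=0$. Its absolute value is at most $\delta$ for $1\le n\le q^2$, and at most $\ell^de^{-q^2t/\ell}\le\delta$ for $n>q^2$. When $q=\sqrt\ell$ the last case does not arise, and we may take $t=0$. Counting draws and using (7) gives the following result, which completes (1).

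**Theorem 9 (Matching Trade-off)** *Let $0<\gamma\le1$. Then $s^*(\ell,\gamma)\le C\gamma^{-2}\sqrt\ell\,\ln\ell$. Moreover, for each $2\le q\le\sqrt\ell$ there is a scheme with*

$$s\le C\gamma^{-2}(\ell/q)\ln^2\ell,\qquad \ln J\le C\gamma^{-2}q\ln^2\ell$$

*that recovers all labels of any $\gamma$-correctable data set with probability at least $1-1/\ell$.*

### 4.3 Importance of shared randomness

We now step outside Definition 2. Once the points are fixed, each receives an independent random tag, visible to every voter that draws it. This lets us use the probabilistic polynomial for OR (Beigel, Reingold and Spielman, 1991; Tarui, 1993), which rests on the isolation method of Valiant and Vazirani (1986).

Let $A=\lceil6\ln(\ell(3\ell)^\tau)\rceil$. For $1\le a\le A$ and $0\le j\le\lceil\log_2(4\ell)\rceil$, let $I_{a,j}$ contain each index independently with probability $2^{-j}$. A point's tag lists the sets that contain it. Let $\xi_{a,j}$ indicate that a fresh draw lies in $V\cap I_{a,j}$, and put $Z=\prod_{a,j}(1-\ell\xi_{a,j})$. Given the tags,

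$$\mathbb EZ=\prod_{a,j}\big(1-|V\cap I_{a,j}|\big).$$

This is $1$ if $V$ is empty. Otherwise choose $j$ with $\theta=|V|2^{-j}\in(1/4,1/2]$. Independently for each $a$, we have $|V\cap I_{a,j}|=1$ with probability at least $\theta(1-\theta)\ge3/16$. So $\mathbb EZ=0$ except with probability $(13/16)^A\le\ell^{-1}(3\ell)^{-\tau}$.

There are at most $(3\ell)^\tau$ sets $V(v)$, and they do not depend on the labels. With probability at least $1-1/\ell$, the test is valid for all of them. It uses $t=O(\gamma^{-2}\ln^2\ell)$ draws and has $W=\ell^t$, so the analysis of Algorithm 1 gives our last result.

**Theorem 10 (Tagged Voting)** *Let $0<\gamma\le1$. There is a tagged scheme with $s=O(\gamma^{-2}\ln^2\ell)$ and $\ln J=O(\gamma^{-2}\ln^3\ell)$ that recovers all labels of any $\gamma$-correctable data set with probability at least $1-2/\ell$. This holds even if the label errors are chosen after the tags are revealed.*

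## 5 Conclusions

Independent voters on log-size subsamples can correct every label at a fixed margin, but the cost is exponential in $\gamma^{-2}$. For $O(\log\ell)$-regular data, no choice of base learner or sampling bias brings the size below $\tilde\Omega(\sqrt\ell)$, or below $\tilde\Omega(\ell)$ with polynomially many voters. These limits concern perfect recovery in the worst case, and they do not preclude small average error.

Our matching schemes use too many voters to be practical. We have not determined the constant in the exponent of (1), or the exact powers of $\gamma$ and $\ln\ell$ in its square-root terms.

## Appendix A. Proof of correctability (Lemma 4)

Every $z$ in the construction has $\|z\|^2\le5$, so the data points lie in the unit ball. Let $\pi$ be the set of $k+1$ nodes on the path from a root to the empty leaf. Define

$$f(z)=-1+\Big\langle4\sum_{v\in\pi}e_v+8a_b+2a_b'-2a_{1-b}',\ z\Big\rangle.$$

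As a function of $(z,1)/3$, this is linear, and its weight vector has squared norm $9(16k+89)$. This is at most $\gamma^{-2}$, because $k\le1/(300\gamma^2)$ and $\gamma\le1/50$.

We have $f(0)=-1$, and the other ends of the ties take the following values.

- In (T1), the two values are $3$ and $1$ if $v\in\pi$. Otherwise both are $-1$.
- In (T2), $f(2e_{vj}-a_j)=-1+8\cdot\mathbf 1[vj\in\pi]-8\cdot\mathbf 1[j=b]\le-1$, since $vj\in\pi$ implies $j=b$.
- In (T3), $f(a_b)=7$, $f(a_b')=1$, $f(a_{1-b})=-1$, $f(a_{1-b}')=-3$ and $f((a_0'+a_1')/2)=-1$.
- In (T4), the leaf is outside $\pi$, so its value is $-1$.

Thus $|f|\ge1$ on the data, with constant sign along each tie. The labeling $y=\operatorname{sign}f$ has margin $\gamma$ and gives $a_0$ the label $(-1)^b$. It differs from $\hat y$ on exactly $k+1$ ties and on the positively labeled copies of the other roots. These amount to at most $\alpha\ell/2+\alpha\ell/2\le\nu\ell$ points.

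Now let $y'$ have margin $\gamma/3$ and differ from $\hat y$ in fewer than $(\nu+\varepsilon)\ell\le(\frac12-\alpha)\ell$ places. We show that $y'=y$.

The labeling $y'$ is the sign of an affine function $g(z)$ that is $(1/\gamma)$-Lipschitz and has $|g|\ge1$ on the data. Consecutive points of a tie are at distance at most $\sqrt5/(L-1)<2\gamma$. So $g$ has constant sign along each tie.

There are at least $(\frac12-\alpha)\ell$ negatively labeled copies of $0$, and at least $H-\alpha\ell/2\ge(\frac12-\alpha)\ell$ positively labeled copies of the root of $\pi$. Hence $g$ is negative at $0$ and positive at that root.

By (T4), $g$ is negative at every leaf outside $\pi$. Applying (T1) upward, it is negative at every node outside $\pi$. Applying (T1) downward from the root, it is positive along $\pi$.

Let $v$ be the second node of $\pi$. The vector $e_v$ is the midpoint of $a_b$ and $2e_v-a_b$, and $g$ is negative at the latter by (T2). So $g(a_b)>0$. By (T3), it follows in turn that $g(a_b')>0$, $g(a_{1-b}')<0$ and $g(a_{1-b})<0$.

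The signs of $f$ and $g$ now agree at $0$, at every root, and at one end of every tie. Hence $y'=y$. ∎

## Appendix B. Proof of the growth bound (Lemma 5)

We use three facts about polynomials.

**(F1)** The average of a polynomial of degree at most $d$ in $0/1$ variables, over all assignments with exactly $t$ ones, is a polynomial of degree at most $d$ in $t$ (Minsky and Papert, 1969).

**(F2)** If $\deg\varphi\le d$, $g>0$ and $t\ge gd$, then

$$|\varphi(t)|\le\frac{(2t/g)^d}{d!}\max_{0\le j\le d}|\varphi(jg)|.$$

Indeed, the $j$th Lagrange coefficient for the nodes $0,g,\dots,dg$ has absolute value at most $(t/g)^d/(j!\,(d-j)!)$.

**(F3)** If $\deg\varphi\le d$ and $\varphi(0)\varphi(1)<0$, then some $1\le j\le d$ satisfies

$$|\varphi(Bj^2)|\ge(B/4)\,e^{j^2/(2d)}\,|\varphi(1)|.$$

To prove this, interpolate at the nodes $Bj^2$ for $0\le j\le d$, writing $\varphi(1)=\sum_j\lambda_j\varphi(Bj^2)$. Here $\lambda_0=\prod_{i=1}^d(1-1/(Bi^2))>0$. For $j\ge1$,

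$$|\lambda_j|\le\frac1{Bj^2}\prod_{\substack{1\le i\le d\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac2{Bj^2}\cdot\frac{d!^2}{(d-j)!\,(d+j)!}\le\frac2{Bj^2}e^{-j^2/(2d)}.$$

The last step holds because the ratio of factorials equals $\prod_{i=1}^j(1-j/(d+i))$. The sign condition gives $|\varphi(1)|\le\sum_{j\ge1}|\lambda_j||\varphi(Bj^2)|$. If (F3) failed, the right side would be at most $\frac12\sum_jj^{-2}|\varphi(1)|<|\varphi(1)|$, a contradiction.

**A ceiling.** Call a configuration *full* if all $n_v\ge1$. Let $\mu$ be the maximum of $|F|$ over full configurations of excess at most $d$.

We have $\mu>0$. To see this, let $h$ point at tree 1, and set every leaf count to $1$ except at one leaf of that tree. As a polynomial in the remaining count, $F$ is nonzero at $0$ by (3). It is therefore nonzero at one of $1,\dots,d+1$.

Consider a full configuration of excess $E$ with $d<E\le\ell$. Keep a uniformly random $t$ of its $E$ excess ties. By (F1), the expectation of $F$ is a polynomial in $t$ of degree at most $d$. It is bounded in absolute value by $\mu$ at $t=0,\dots,d$. So (F2) gives

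$$|F|\le(2\ell)^d\mu\quad\text{on all full configurations of excess at most }\ell. \tag{8}$$

**Moves.** Suppose $M>1$, and put $\Gamma=(4e/\alpha)^s$. Given any $(n,h)$ and any tree $i$, we claim that some $h'$ points at tree $i$ and satisfies $|F(n,h')|\ge|F(n,h)|/\Gamma$.

Leave a uniformly random $t$ of the $H$ positive points in place, and send the rest to root $i$. By (F1), the expectation $\varphi(t)$ of $F$ has degree at most $s$, and $\varphi(H)=F(n,h)$. Apply (F2) with $g=\lfloor\alpha\ell/(2s)\rfloor\ge\alpha\ell/(4s)$. Since $(2H/g)^s/s!\le\Gamma$, some integer $t\le\alpha\ell/2$ has $|\varphi(t)|\ge|F(n,h)|/\Gamma$. One of the outcomes for this $t$ is the required $h'$. Replacing $h$ by $h'$ is called a *move*.

**Steps.** Suppose a full configuration has $F\ne0$ and excess at most $K$, and that it points at a tree with a leaf of count $1$ on each side. Choose such a leaf on the side $b$ for which $(-1)^bF<0$. Setting its count to $0$ gives a valid configuration, where $F$ has the opposite sign by (3).

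By (F3), we can instead set its count to some $Bj^2$ with $1\le j\le d$, and so multiply $|F|$ by at least $(B/4)e^{j^2/(2d)}$. This is called a *step of index $j$*. It keeps the configuration full and raises the excess by less than $Bj^2$.

**The process.** Start at a full configuration of excess at most $d$ with $|F|=\mu$. Visit the trees in order. For each tree, first move to it if $M>1$. Then take steps for as long as both of its sides have a leaf of count $1$. The number of moves is at most $2(M-1)$.

We check by induction that the excess stays at most $K$. It starts at most $d\le K$. If it is at most $K$ before a step, then it is at most $K+Bd^2\le2K\le\ell$ afterward, so (8) applies. Suppose that $t$ steps have now been taken, and let $Q$ be the sum of their squared indices. Then

$$\Gamma^{-2(M-1)}(B/4)^te^{Q/(2d)}\mu\le|F|\le(2\ell)^d\mu,$$

and so

$$t\ln(B/4)+\frac Q{2d}\le\Lambda. \tag{9}$$

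In particular $Q\le2d\Lambda$. The excess is therefore at most $d+BQ\le3Bd\Lambda\le K$, which completes the induction.

Finally, let $d_i$ be the number of leaves of tree $i$ whose initial count exceeds $1$, so that $\sum_id_i\le d$. Each step uses up one leaf of count $1$, so at least $N/2-d_i$ steps are taken in tree $i$. The total number of steps is at least $MN/2-d$, and (9) gives the lemma. ∎
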